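# Aggregated and Simultaneous Subgradient Projections for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the simultaneous subgradient algorithm for the multiple-sets split feasibility problem with the method that aggregates the constraint functions into their maximum. For $n$ nearly orthogonal linear constraints whose scales differ by a factor $S$, the simultaneous algorithm with equal weights halves the distance to the solution set in $3n$ iterations. We show that, for any $\eta>0$ and with $n=O(\log S)$, the aggregated method can need $S^{2-\eta}$ iterations for equations and, without overrelaxation, $S^{1-\eta}$ for inequalities. The exponents 2 and 1 are best possible.

The comparison can reverse if the solution set contains a ball of radius $\rho$ centered within $\kappa\rho$ of the initial point. The aggregated method then reaches violation $\varepsilon$, for arbitrary convex constraints, in $O(\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon))$ iterations in every dimension. This exponent is exact when $\kappa^2$ is not an integer. Under the same assumption the simultaneous algorithm can need order $1/\varepsilon$ iterations.

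## 1 Introduction

### 1.1 Two ways of handling many constraints

Let $c_i:R^n\to R$, $i=1,\dots,t$, and $q_j:R^m\to R$, $j=1,\dots,r$, be convex functions and let $A$ be an $m\times n$ matrix. The *multiple-sets split feasibility problem* (MSSFP) asks for a point of

$$\Theta:=\{x\mid f(x)\le 0\},\qquad\text{where } f(x):=\max_{i,j}\{c_i(x),\,q_j(Ax)\}. \tag{1}$$

We assume that $\Theta\ne\emptyset$ and call $f(x)$ the *violation* at $x$.

Censor, Motova and Segal [5, Theorem 6] proved convergence of a simultaneous subgradient algorithm for this problem. They noted that one could instead apply Yang's relaxed CQ-algorithm [14] to $\max_ic_i$ and $\max_jq_j$, and judged this inferior because of the cost of comparing the violations. Their appendix treats Yang's algorithm under the assumption $\operatorname{int}\Theta\neq\emptyset$. They give no iteration bounds.

We study how large the advantage of the simultaneous algorithm can be, and what the interior assumption contributes.

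(i) The advantage can be exponential in the number of constraints, even when these are linear and nearly orthogonal. In terms of the scale ratio $S$, the worst-case exponent of the aggregated method is 2 for equations, where $\operatorname{int}\Theta=\emptyset$. It is 1 for inequalities, if the relaxation parameter is at most one (Lemma 6 and Theorem 7).

(ii) Suppose that, for some $\rho>0$ and $\kappa\ge1$,

$$B(z,\rho)\subseteq\Theta\quad\text{and}\quad\|x^0-z\|\le\kappa\rho . \tag{2}$$

Then subgradient projections for the single function $f$ reach violation $\varepsilon$ in $O(\log^{\lfloor\kappa^2\rfloor}(1/\varepsilon))$ iterations (Theorem 10). No Slater point, error bound or smoothness is needed. For scaled linear inequalities, the distance to $\Theta$ is halved in $O(\log^{\lfloor\kappa^2\rfloor}S)$ iterations (Corollary 11). Both exponents are exact for noninteger $\kappa^2$ (Theorem 13, in the Appendix). For integer $\kappa^2$ our exponents differ by one.

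(iii) The convergence theorems of [5] admit no such strengthening. Under (2), with two constraints in the plane, both algorithms studied there can keep the violation above any prescribed nonincreasing sequence of sum one (Theorem 12).

### 1.2 Earlier iteration bounds

The aggregated method is the maximal residual method of Agmon [1] in the linear case and Polyak's method [13] in general. The standard linear rates for it give iteration bounds proportional to $S^2$; see [1] and Nutini et al. [12]. Linear rates for subgradient CQ-type methods under Slater-type conditions appear in Cegielski, Reich and Zalas [4].

Güntürk and Thao [8] proved that, for relaxed projections onto finitely many subspaces of $R^n$, every positive power of the step lengths is summable; see Bauschke and Tung [3] for polyhedral cones. For a fixed family of normals this makes the dependence on $S$ subpolynomial, with constants that depend on the family. In (ii) the dependence is polylogarithmic, and the constant depends neither on the dimension nor on the number of constraints.

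Goffin's examples of non-polynomial behavior of the relaxation method [7] use ill-conditioned geometry. The geometry in (i) is as well conditioned as one wishes. Our nested loops are in the tradition of Klee and Minty [9]. A recent relative is the exponential lower bound of Chen and Xia [6] for the least-index rule in absolute value equations.

It is classical that a Fejér monotone sequence has finite length under (2), see Bauschke and Borwein [2, Theorem 2.16]. This yields an $O(1/\varepsilon)$ bound, which (ii) improves. Finite termination can be obtained by adding suitable terms to the step lengths, see Kolobov, Reich and Zalas [10] and references therein. Our results concern the unmodified steps.

## 2 The algorithms

The *cut* of a convex function $g$ at $x$ is the set $\{y\mid g(x)+\langle\xi,y-x\rangle\le0\}$, for a chosen $\xi\in\partial g(x)$. Let $C_{i,k}$ be the cut of $c_i$ at $x^k$, and let $Q_{j,k}$ be the cut of $q_j$ at $Ax^k$. Write $P$ for orthogonal projection and $\lambda$ for the spectral radius of $A^TA$.

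**Algorithm 1** *[5, Algorithm 5]* ***The simultaneous algorithm***

**Initialization:** *Choose $x^0$, weights $\alpha_i,\beta_j>0$, and $\gamma\in(0,2/L)$, where $L=\sum_i\alpha_i+\lambda\sum_j\beta_j$.*

**Iterative step:**

$$x^{k+1}=x^k+\gamma\sum_i\alpha_i(P_{C_{i,k}}-I)(x^k)+\gamma\sum_j\beta_jA^T(P_{Q_{j,k}}-I)(Ax^k).$$

**Algorithm 2** *[14]* ***The relaxed CQ-algorithm***, *for $t=r=1$*

**Initialization:** *Choose $x^0$ and $\gamma\in(0,2/\lambda)$.*

**Iterative step:**

$$x^{k+1}=P_{C_{1,k}}\big(x^k+\gamma A^T(P_{Q_{1,k}}-I)(Ax^k)\big).$$

**Algorithm 3** ***The aggregated method***

**Initialization:** *Choose $x^0$ and $\omega\in(0,2)$.*

**Iterative step:** *Stop if $f(x^k)\le0$. Otherwise select a function that attains the maximum in (1) at $x^k$, take a subgradient $\xi^k$ of it at $x^k$, and let*

$$x^{k+1}=x^k-\omega d_ku^k,\qquad d_k:=f(x^k)/\|\xi^k\|,\quad u^k:=\xi^k/\|\xi^k\|. \tag{3}$$

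Algorithm 2 applied to $\max_i c_i$ and $\max_j q_j$, with subgradients selected in the same way, reduces to Algorithm 3 in two cases. Without range constraints it is the case $\omega=1$. Without domain constraints and with $A=I$ it is the case $\omega=\gamma$. Hence our lower bounds for Algorithm 3 apply to the alternative discussed in [5].

We use the following standard inequality throughout.

**Lemma 4** *Let $H$ be a closed half-space containing $B(z,\rho)$, where $\rho\ge0$. If $d=\operatorname{dist}(x,H)$ and $x^+=x+\omega(P_Hx-x)$, with $\omega\in(0,2)$, then*

$$\|x^+-z\|^2\le\|x-z\|^2-\omega(2-\omega)d^2-2\rho\,\omega d. \tag{4}$$

**Proof.** If $d>0$, the outer unit normal $u$ of $H$ satisfies $\langle u,x-z\rangle\ge d+\rho$. Expand $\|x-z-\omega du\|^2$. ■

The *halving time* $T$ of a sequence with $x^0\notin\Theta$ is the least $k$ with $\operatorname{dist}(x^k,\Theta)\le\frac12\operatorname{dist}(x^0,\Theta)$.

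## 3 An exponential gap for linear constraints

**Definition 5** *Let $0<\delta\le1/2$. A **$(\delta,S)$-system** consists of unit vectors $a_1,\dots,a_n\in R^n$, whose Gram matrix has all its eigenvalues in $[1-\delta,1+\delta]$, and scales $s_i\in[1,S]$. Its constraint functions are either $c_i(x)=s_i|\langle a_i,x\rangle|$ for all $i$ (equations), or $c_i(x)=s_i\langle a_i,x\rangle$ for all $i$ (inequalities). There are no range constraints.*

Let $e(x)$ be the vector of *residuals* $e_i(x):=\langle a_i,x\rangle$. Let $\hat e_i$ denote $|e_i|$ for equations and $\max\{e_i,0\}$ for inequalities. The linear map $e$ is invertible, with singular values between $\sqrt{1-\delta}$ and $\sqrt{1+\delta}$. Therefore

$$\frac{\|\hat e(x)\|}{\sqrt{1+\delta}}\le\operatorname{dist}(x,\Theta)\le\frac{\|\hat e(x)\|}{\sqrt{1-\delta}}. \tag{5}$$

The usual Fejér estimates give the following upper bounds.

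**Lemma 6** *On a $(\delta,S)$-system, Algorithm 1 with $\alpha_i=1/n$ and $\gamma=1$ has $T\le3n$. Algorithm 3 has $T\le 8nS^2/(\omega(2-\omega))$ for equations and $T\le8nS/\omega$ for inequalities.*

**Proof.** By (4), (5) and convexity of the squared norm, a step of Algorithm 1 multiplies the squared distance to $\Theta$ by at most $1-1/(2n)$. This gives the first claim.

For Algorithm 3 put $D=\operatorname{dist}(x^0,\Theta)$ and $\rho=D/\sqrt{2n}$. For $k<T$, (5) gives $f(x^k)\ge\rho/2$, so

$$d_k\ge\rho/(2S). \tag{6}$$

Summing (4), with the ball of radius zero at $P_\Theta x^0$, gives $\omega(2-\omega)\sum_k d_k^2\le D^2$. This proves the second claim.

For inequalities, define $z$ by $e(z)=e(P_\Theta x^0)-\rho(1,\dots,1)$. Then $B(z,\rho)\subseteq\Theta$ and $\|x^0-z\|\le2D$. Now (4) gives $2\rho\,\omega\sum_k d_k\le4D^2$, and the third claim follows from (6). ■

Logarithmically many constraints suffice to approach both powers of $S$.

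**Theorem 7** *Fix $\delta\in(0,1/2]$ and $\eta\in(0,1)$. Consider either equations with a fixed $\omega\in(0,2)$, or inequalities with a fixed $\omega\in(0,1]$. There are an integer $M$ and a number $\Lambda>1$ with the following property. For every integer $K\ge2$ there are a $(\delta,S)$-system with $n=KM$ and $S=\Lambda^{K-1}$, and an initial point, such that every sequence generated by Algorithm 3 satisfies*

$$T\ge S^{2-\eta}\ \text{ for equations},\qquad T\ge S^{1-\eta}\ \text{ for inequalities}.$$

*In particular, $T$ grows exponentially with $n$.*

We first describe the systems. Divide $n=KM$ indices into $K$ *layers* of size $M$, and give the constraints of layer $l$ the scale $\Lambda^{l-1}$. Let $W$ be an $M\times M$ matrix of operator norm one and let $0<\theta\le1/16$. Let $\Gamma$ be the block-tridiagonal matrix with diagonal blocks $I$, superdiagonal blocks $\theta W$ and subdiagonal blocks $\theta W^T$. Since $\|\Gamma-I\|\le2\theta$, it is the Gram matrix of $n$ unit vectors $a_i\in R^n$.

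A step that selects constraint $i$ subtracts $\omega e_i$ times the $i$-th column of $\Gamma$ from the residual vector. If $i$ lies in layer $l$, we call this an *$l$-step*. Just before it, with $h:=|e_i|$, the selection rule gives

$$\hat e_j\le\Lambda^{l-l'}h\quad\text{for every } j\text{ in layer } l'. \tag{7}$$

The *block* of an $l$-step consists of that step and all subsequent steps before the next $l'$-step with $l'\le l$. A finite block thus ends either at a solution, or at a point where a constraint of one of the layers $1,\dots,l$ is most violated. Together with (7), this gives the following observation.

(∗) If no $\hat e_j$ in the layers $1,\dots,l$ has grown by more than $h$ over a finite block, then $f\le2\Lambda^{l-1}h$ at its end.

**Lemma 8** *Consider inequalities, with $\omega\in(0,1]$ and all entries of $W$ equal to $-1/M$. Let $\nu\ge1$ be an integer, with $\nu=1$ if $\omega=1$, and let*

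$$\Lambda=\frac{4M}{\theta\omega(1-\omega)^{\nu-1}},$$

*where $0^0=1$. If $e(x^0)\ge0$, then every finite block of an $l$-step, $l<K$, contains at least $M\nu$ steps of layer $l+1$.*

**Proof.** A step of length $\mu$ multiplies the selected residual by $1-\omega$, thereby lowering it by $\mu$. It raises each residual in the adjacent layers by $\theta\mu/M$ and changes no others. So the residuals stay nonnegative. Moreover, their sum over any index set containing the selected index falls by at least $(1-2\theta)\mu\ge\mu/2$.

After the first step of the block, (7) shows that the residuals in the layers beyond $l$ sum to at most $2Mh/\Lambda+\theta h\le h$. The remaining steps therefore have total length at most $2h$, and the whole block has total length at most $3h$. No residual grows by more than $3\theta h/M\le h$. By (∗), each residual in layer $l+1$ is finally at most

$$2h/\Lambda=\tfrac12(1-\omega)^{\nu-1}\theta\omega h/M .$$

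After the first step it was at least $\theta\omega h/M$. Hence each of these $M$ constraints is selected at least $\nu$ times. ■

For equations, a residual can also be reduced by steps on other constraints. We have to show that this does not help much.

**Lemma 9** *Consider equations, with $\omega\in(0,2)$. Let $M$ be a power of two, let $W$ be an orthogonal matrix with entries $\pm1/\sqrt M$ (a normalized Hadamard matrix), and let $\Lambda=24\sqrt M/(\theta\omega)$. Then every finite block of an $l$-step, $l<K$, contains at least $3M/4$ steps of layer $l+1$.*

**Proof.** Let $v$ and $v'$ be the parts of the residual vector in the layers beyond $l$, before and after the block. The first step adds to $v$ a vector $w$ supported on layer $l+1$. Its $M$ entries there have equal absolute value, and $\|w\|=\theta\omega h$. By (7),

$$\|v\|\le2\sqrt Mh/\Lambda=\|w\|/12 .$$

In particular, $\|v+w\|\le h/4$. Let $V$ be the subspace on which the residuals beyond layer $l$ vanish. After the first step, the iterate is within $(h/4)/\sqrt{1-2\theta}<h/3$ of $V$. The remaining steps are relaxed projections onto hyperplanes containing $V$. By (4), their net displacement is at most $2h/3$.

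The first step raises no $|e_j|$ by more than $\theta\omega h\le h/8$. Since $2/3+1/8<1$, observation (∗) applies and gives

$$\|v'\|\le4\sqrt Mh/\Lambda=\|w\|/6 .$$

Write the net displacement of the remaining steps as $-\sum_jy_ja_j$, where $y_j=0$ unless one of these steps selects $j$. Then

$$v'=v+w-(I+E)y,$$

where $I+E$ is a principal submatrix of $\Gamma$, so that $\|E\|\le1/8$. It follows that $\|w-(I+E)y\|\le\|w\|/4$. This gives $\|y\|\le\frac{10}7\|w\|$ and then

$$\|w-y\|\le\tfrac14\|w\|+\tfrac18\|y\|\le\tfrac12\|w\| .$$

Every unselected index of layer $l+1$ contributes $\|w\|^2/M$ to $\|w-y\|^2$. So there are at most $M/4$ such indices. ■

**Proof of Theorem 7.** Take $\theta=\min\{\delta/2,1/16\}$ and a power of two $M\ge16$. Use the system of Lemma 9 for equations, and that of Lemma 8 with $\nu=1$ for inequalities.

The blocks of the $(l+1)$-steps inside the block of an $l$-step are disjoint and contained in that block. By downward induction on $l$, the block of a $1$-step has at least $(3M/4)^{K-1}$ steps for equations, and at least $M^{K-1}$ steps for inequalities. Infinite blocks satisfy these bounds trivially.

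Let $x^0$ have residuals $1$ in the first layer and $0$ elsewhere. Then $\operatorname{dist}(x^0,\Theta)\le\sqrt{8M/7}$, and the first step selects some index $i$ of the first layer. We check that the distance is not halved during the block of this step.

For inequalities, the other $M-1$ residuals of the first layer remain at least $1$. By (5), with $2\theta$ in place of $\delta$, the distance remains at least $\sqrt{8(M-1)/9}$.

For equations we have $\Theta=\{0\}$. Write $x^0=y+y'$, where $e(y')$ is the $i$-th coordinate vector. Every step of the block is orthogonal to $y$, so

$$\|x^k\|\ge\langle x^0,y\rangle/\|y\|\ge\|y\|-\|y'\|\ge\sqrt{8(M-1)/9}-\sqrt{8/7}.$$

Both lower bounds exceed $\frac12\sqrt{8M/7}$ for $M\ge16$. Hence $T$ is at least the number of steps in the first block.

As $M\to\infty$, we have $\log(3M/4)/\log\Lambda\to2$ for equations and $\log M/\log\Lambda\to1$ for inequalities. Since $S=\Lambda^{K-1}$, a sufficiently large $M$ gives the result. ■

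By (6) and Theorem 7, for $0<a<2$ the ratio $\sum_k\|x^{k+1}-x^k\|^a/\|x^0\|^a$ can be exponentially large in $n$. Thus the constants in the summability theorem of [8] must grow exponentially with the number of subspaces, even for nearly orthogonal hyperplanes.

## 4 A dimension-free bound under the interior assumption

We now return to arbitrary convex constraints.

**Theorem 10** *Let $\omega\in(0,2)$, $\kappa\ge1$ and $p=\lfloor\kappa^2\rfloor$. There is a constant $C$, depending only on $\kappa$ and $\omega$, with the following property. Assume (2), and let the subgradients of $f$ on $B(z,\kappa\rho)$ have norm at most $G$. Then, for every $\varepsilon>0$, any sequence generated by Algorithm 3 satisfies $f(x^k)\le\varepsilon$ for some*

$$k\le C\log^{p}(2+G\rho/\varepsilon).$$

The proof organizes the iterations into nested runs. Too deep a nesting would produce $p+1$ directions that are almost pairwise obtuse, and we exclude these by the norm estimate familiar from the perceptron theorem [11].

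**Proof.** Rescale so that $\rho=G=1$. Suppose that $f_k:=f(x^k)>\varepsilon$ for $0\le k<N$, where $N\geq1$. By (4) the iterates stay in $B(z,\kappa)$. Since the cuts contain $B(z,1)$,

$$\varepsilon<f_k\le d_k\le\kappa,\qquad\langle u^k,x^k-z\rangle\ge1. \tag{8}$$

For an interval of indices $J=\{j,\dots,k-1\}$, define its length by $\ell(J):=\omega\sum_{i\in J}d_i$. Summing (4) gives

$$2\ell(J)\le\|x^j-z\|^2-\|x^k-z\|^2\le2\kappa\|x^j-x^k\|. \tag{9}$$

In particular, the total length is at most $\kappa^2/2$.

Since $p+1>\kappa^2$, we can fix $\sigma\ge2$ and $\zeta\in(0,1)$, depending only on $\kappa$ and $\omega$, such that $\chi:=(2/\sigma+\zeta)/\omega$ satisfies

$$(p+1)(1-\zeta)^2>\kappa^2(1+p\chi). \tag{10}$$

*Step 1: Runs.* Define the *height* of an index $k$ to be $\lfloor\log_2(d_k/f_k^{\sigma})\rfloor$. By (8), there are at most

$$B:=\sigma\log_2(\kappa/\varepsilon)+2$$

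different heights. Call an interval a *run* if its first index has maximal height in it. Any interval splits into at most $B$ runs, by starting a new run whenever the running maximum of the height increases.

Let $J=\{j,\dots,k-1\}$ be a run, let $i\in J$, and put $\tau=f_i/f_j$. Comparing heights gives $d_i\le2\tau^\sigma d_j$. The subgradient inequality gives

$$\langle u^i,x^j-x^i\rangle\le d_i(1/\tau-1). \tag{11}$$

The right-hand side is nonpositive for $\tau\ge1$, and $\tau^{\sigma-1}(1-\tau)\le1/\sigma$ on $[0,1]$. Therefore

$$\langle u^i,x^j-x^i\rangle\le2d_j/\sigma\qquad\text{for all } i\in J. \tag{12}$$

Inequality (11) also gives

$$\|x^{i+1}-x^j\|^2-\|x^i-x^j\|^2\le\omega d_i^2(2/\tau-2+\omega).$$

The right-hand side is nonpositive if $\tau\ge\tau_0:=2/(2-\omega)$. Otherwise it is at most $4\tau_0^{\sigma-1}d_j\cdot\omega d_i$. Summing over $J$ and using (9), we get

$$\ell(J)^2\le\kappa^2\|x^k-x^j\|^2\le4\kappa^2\tau_0^{\sigma-1}d_j\,\ell(J).$$

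Thus every run satisfies

$$\ell(J)\le C_1d_j,\qquad C_1:=4\kappa^2\tau_0^{\sigma-1}. \tag{13}$$

*Step 2: Nested partitions.* For $s>0$, any interval $J$ can be partitioned into at most $(2\ell(J)/s+1)B$ runs, each of which is a singleton or has length at most $s$. To see this, repeatedly remove the longest nonempty initial segment of length at most $s$, or a single index if there is none. Two consecutive pieces have total length greater than $s$, so there are at most $2\ell(J)/s+1$ pieces. Then split each piece into runs.

Apply this to $\{0,\dots,N-1\}$ with $s=\zeta$ to obtain a partition $\mathcal P_1$. Given $\mathcal P_a$, apply it to each run of $\mathcal P_a$ with $s=\zeta d_j$, where $j$ is the first index of that run. This defines $\mathcal P_{a+1}$. By (13), the number of runs in $\mathcal P_p$ is at most

$$(\kappa^2/\zeta+1)(2C_1/\zeta+1)^{p-1}B^p. \tag{14}$$

It remains to show that all runs in $\mathcal P_p$ are singletons, for then (14) bounds $N$.

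*Step 3: The depth.* Suppose that $J_p\in\mathcal P_p$ is not a singleton. Let $J_1\supseteq\dots\supseteq J_p$ be the runs of $\mathcal P_1,\dots,\mathcal P_p$ that contain it, with first indices $j_1,\dots,j_p$. None of them is a singleton, so

$$\ell(J_1)\le\zeta\qquad\text{and}\qquad\ell(J_{a+1})\le\zeta d_{j_a}\quad(a<p).$$

Put $k=j_p+1\in J_p$ and $\ell_a=\ell(\{j_a,\dots,k-1\})$, so that $\omega d_{j_a}\le\ell_a\le\zeta$. Define

$$v^a:=(x^{j_a}-x^k)/\ell_a\quad(1\le a\le p),\qquad v^{p+1}:=u^k .$$

All these vectors have norm at most one.

Let $a<b\le p+1$. Then $v^b$ is a convex combination of vectors $u^i$ with $i\in J_a$ and $\|x^i-x^k\|\le\zeta d_{j_a}$. By (12), each of these satisfies $\langle u^i,x^{j_a}-x^k\rangle\le(2/\sigma+\zeta)d_{j_a}$. Hence

$$\langle v^a,v^b\rangle\le\chi .$$

For $a\le p$, the first inequality in (9) gives $2\ell_a\le\ell_a^2+2\ell_a\langle v^a,x^k-z\rangle$. Together with (8), this shows that $\langle v^a,x^k-z\rangle\ge1-\zeta$ for all $a\le p+1$. Summing over $a$ and using $\|x^k-z\|\le\kappa$, we obtain

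$$(p+1)^2(1-\zeta)^2\le\kappa^2\Big\|\sum_av^a\Big\|^2\le\kappa^2(p+1)(1+p\chi).$$

This contradicts (10). ■

**Corollary 11** *Let $f$ be the maximum of finitely many affine functions whose gradients have norms in $[1,S]$, and assume (2). Then Algorithm 3 has $T\le C'\log^{p}(2+S)$, where $p=\lfloor\kappa^2\rfloor$ and $C'$ depends only on $\kappa$ and $\omega$.*

**Proof.** Here $f(z)\le-\rho$. If $x\in B(z,\kappa\rho)$ and $f(x)>0$, then $(\rho x+f(x)z)/(\rho+f(x))\in\Theta$, so $\operatorname{dist}(x,\Theta)\le\kappa f(x)$. It therefore suffices to reach $\varepsilon=D/(2\kappa)$, where $D=\operatorname{dist}(x^0,\Theta)$.

Fix $b\geq1$ with $\lfloor(\kappa+1/b)^2\rfloor=p$. If $\rho>bD$, shrink the ball homothetically toward $P_\Theta x^0$ until its radius is $bD$. Since $\|P_\Theta x^0-z\|\le\kappa\rho$, the new ball satisfies (2) with $\kappa+1/b$ in place of $\kappa$. In either case Theorem 10 applies with $G\rho/\varepsilon\le2\kappa bS$. ■

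## 5 A lower bound for the simultaneous algorithm

Let $A=I$, assume (2), and let the constraint functions be $G$-Lipschitz. A step of Algorithm 1 is then a convex combination of relaxed projections onto the cuts, with $\omega=\gamma L$. A step of Algorithm 2 is a composition of two relaxed projections. Summing (4) shows in both cases that the distances from the iterates to their cuts are summable, and that

$$\sum_k\max\{f(x^k),0\}\le C\,G\kappa^2\rho,$$

where $C$ depends only on the parameters of the algorithm. So violation $\varepsilon$ is reached in $O(1/\varepsilon)$ iterations. This cannot be improved.

**Theorem 12** *Let $n=m=2$, $t=r=1$ and $A=I$. Fix Algorithm 1 or Algorithm 2, with any admissible weights and step size. There are a cone $\Theta$ and a ball $B(z,\rho)\subseteq\Theta$ with the following property. For every nonincreasing nonnegative sequence $\{b_k\}_{k=0}^\infty$ with sum one, there are $1$-Lipschitz convex functions $c_1,q_1$ with solution set $\Theta$, and an initial point satisfying (2) with $\kappa=2.2$, such that*

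$$f(x^k)\ge b_k\qquad\text{for all }k\ge0 .$$

**Proof.** Put $(\omega_1,\omega_2)=(\gamma\alpha_1,\gamma\beta_1)$ for Algorithm 1 and $(\omega_1,\omega_2)=(1,\gamma)$ for Algorithm 2. Let $\eta=\omega_1\omega_2/8$, so that $\eta\le\omega_2/4<1/2$. Replacing $b_k$ by its majorant $\max_{i\le k}(1-\eta)^{k-i}b_i$, we may assume that

$$0<(1-\eta)b_k\le b_{k+1}\le b_k\le1,\qquad\sum_kb_k\le1/\eta .$$

Define

$$\mu_k=2\big(b_{k+1}-(1-\omega_2)b_k\big),\qquad h_k=\mu_k-\tfrac12\omega_2b_k,\qquad s_k=\sum_{i\ge k}h_i .$$

Then $2(\omega_2-\eta)b_k\le\mu_k\le2\omega_2b_k$. Consequently,

$$\omega_2b_k\le h_k\le4b_k,\qquad\mu_k-\mu_{k+1}\le6\eta b_k\le\omega_1h_k .$$

Set $d_k=\mu_k/\omega_1$ for Algorithm 1 and $d_k=h_k$ for Algorithm 2. In both cases $d_k>0$, $d_k\to0$ and $d_k-d_{k+1}\le h_k=s_k-s_{k+1}$.

Let $d(s)$ interpolate the points $(s_k,d_k)$ linearly, and continue it with slope one for $s>s_0$. Then $d'\le1$ almost everywhere, and hence $0<d(s)\le s$ for $s>0$. Define

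$$\varphi(s):=d_0\exp\Big(\int_{s_0}^s\frac{\mathrm d\tau}{d(\tau)}\Big)\ \text{ for }s>0,\qquad\varphi(s):=0\ \text{ for }s\le0 .$$

Since $d(s)\le s$, the function $\varphi$ is continuous at $0$. For $s>0$ we have $\varphi'=\varphi/d$, and $(\log\varphi')'=(1-d')/d\ge0$ almost everywhere. Also $\varphi'=1$ beyond $s_0$. Thus $\varphi$ is convex and $1$-Lipschitz, with $\varphi(s_k)/\varphi'(s_k)=d_k$.

Take unit vectors $a_1,a_2$ with $\langle a_1,a_2\rangle=-1/2$, and let

$$c_1(x)=\varphi(\langle a_1,x\rangle),\qquad q_1(x)=\langle a_2,x\rangle .$$

Define $x^k$ by $\langle a_1,x^k\rangle=s_k$ and $\langle a_2,x^k\rangle=b_k$. The cut of $c_1$ at $x^k$ is $\{x\mid\langle a_1,x\rangle\le s_k-d_k\}$. Hence the chosen algorithm maps $x^k$ to $x^k-\mu_ka_1-\omega_2b_ka_2$. Taking inner products with $a_1$ and $a_2$ shows that this point is $x^{k+1}$. So the algorithm generates this sequence, and $f(x^k)\ge q_1(x^k)=b_k$.

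Finally, $\Theta=\{x\mid\langle a_1,x\rangle\le0,\ \langle a_2,x\rangle\le0\}$ contains $B(z,\rho)$ for $z=-2\rho(a_1+a_2)$, and $\|z\|=2\rho$. Since $\|x^0\|\le\sqrt2(s_0+b_0)\le7/\eta$, the choice $\rho=35/\eta$ gives (2). ■

Take $b_k=1/N$ for $k<N$ and $b_k=0$ afterwards. Algorithms 1 and 2 then need at least $N$ iterations to bring the violation below $1/N$. On the same data Algorithm 3 needs $O(\log^4N)$ iterations, by Theorem 10. In particular, Theorem 10 requires that the domain and range constraints be aggregated into one function.

## Appendix: Exactness of the exponent

The next result shows that the exponents in Theorem 10 and Corollary 11 cannot be lowered when $\kappa^2$ is not an integer.

**Theorem 13** *Let $\omega\in(0,2)$ and let $p$ be an integer with $1\le p<\kappa^2$. There are $\rho>0$ and $C>0$ with the following property. For every integer $\nu\ge1$ there are a finite system of linear inequalities in $R^p$, with gradient norms in $[1,S]$ and $\log S\le C\nu$, and a sequence generated by Algorithm 3, such that (2) holds and*

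$$f(x^k)>1,\qquad\operatorname{dist}(x^k,\Theta)>\tfrac12\operatorname{dist}(x^0,\Theta)\qquad\text{for all }k<\nu^p .$$

**Proof.** Choose $\theta\in(0,1/16]$ with $p/(1-2\theta)<\kappa^2$. Take the system of Lemma 8 with $M=1$, $K=p$ and relaxation parameter $\omega/2$, and denote its maximum function by $g$. Run Algorithm 3 on it, with parameter $\omega/2$, from the point with $e(x^0)=(1,0,\dots,0)$.

By Lemma 8 and induction, the block of each $1$-step has at least $\nu^{p-1}$ steps. So at most $\nu$ of the first $\nu^p$ steps are $1$-steps. The residuals are nonnegative and their sum never exceeds one. With $b=(1-\omega/2)^\nu$, it follows that

$$b\le g(x^k)\le\Lambda^{p-1}\qquad\text{for }k<\nu^p .$$

Form a new system from the affine functions

$$c_k(x)=\frac{12}{b^2}\Big(g(x^k)^2+2g(x^k)\langle\xi^k,x-x^k\rangle\Big)\quad(k<\nu^p),\qquad c_*(x)=\langle a_1,x\rangle+10 .$$

Their gradient norms lie between $1$ and $S=24\Lambda^{2p-2}/b^2$, and $\log S=O(\nu)$.

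By convexity, $c_k\le12b^{-2}\max\{g,0\}^2$, with equality at $x^k$. Moreover, $c_k(x^k)\ge12>c_*(x^k)$. So $c_k$ is a most violated constraint at $x^k$. The step (3) for $c_k$ with parameter $\omega$ equals the step for $g$ with parameter $\omega/2$. Hence the same points are iterates of Algorithm 3 for the new system, and their violations exceed one.

The point with residuals $(-10,0,\dots,0)$ solves the new system, so $\operatorname{dist}(x^0,\Theta)\le11/\sqrt{1-2\theta}<12$. On the other hand, the constraint $c_*$ gives $\operatorname{dist}(x^k,\Theta)\ge10$.

Finally, let $e(z)=-(\rho+10)(1,\dots,1)$. Then $B(z,\rho)\subseteq\Theta$ and

$$\|x^0-z\|\le\frac{(\rho+10)\sqrt p+1}{\sqrt{1-2\theta}}\le\kappa\rho$$

for all sufficiently large $\rho$, independently of $\nu$. ■
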